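\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\Db}{\overline{\mathbf{D}}}

\begin{document}
\title{\bf A short derivation of the steady-state queue and server content
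distributions in a batch-size-dependent service queue:
D-$MAP/G_n^{(a,b)}/1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} For the D-$MAP/G_n^{(a,b)}/1$ queue in steady state,
Gupta, Kumar, Pradhan and Barbhuiya expressed the joint distribution of queue
and server content at an arbitrary epoch through the distribution at a
departure epoch, and found the generating function of the latter. We give short
proofs of both results. The five relations of their theorem are cases of one
balance equation, whose proof uses no supplementary variable, no transform and
no service time distribution. The generating function follows by tracing a
departing batch back to the start of its service. This needs no eigenvalues, so
the diagonalizability required by the original derivation is dropped. We also
show that the root equations and normalization determine the unknown constants,
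provided that the traffic intensity is below one, the characteristic equation
has the full number of distinct roots in the closed unit disk, and some state of
the departure chain is accessible from all others.

\vspace*{.2cm}
\noindent{\bf Keywords:} Balance equation, Batch-size dependent, Discrete-time,
General bulk service, Markovian arrival process.

\section{Introduction}
Under the general bulk service rule, which goes back to Neuts \cite{neuts}, a
server waits for at least $a$ customers and takes at most $b$ of them. When the
service time depends on the size of the batch, as it may in group testing or
packet transmission, one wants the joint distribution of the numbers waiting and
in service. Claeys et al.\ \cite{claeys} studied such a queue with correlated
arrivals in discrete time, Pradhan and Gupta \cite{pradhan} did so in continuous
time, and Nandy and Pradhan \cite{nandy} treated a related model with vacations.

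Gupta et al.\ \cite{gupta} analyzed the queue with a discrete-time Markovian
arrival process (D-$MAP$); the journal version is \cite{rairo}. Their Theorem~1
relates the distributions at arbitrary and departure epochs, and their equation
(34) gives the bivariate vector generating function (VGF) at departure epochs.
They adjoin the remaining service time to the state, write six families of
governing equations and pass to transforms. To reach the VGF they diagonalize
the generating matrix $\bC+\bD x$ of the arrivals, a step which they justify
when its eigenvalues are simple.

Relations between queue lengths at different epochs are known to follow from
conservation of rates. Takine and Takahashi \cite{takine} obtained one for batch
Markovian arrivals from Miyazawa's rate conservation law \cite{miyazawa}. Kim,
Chang and Chae \cite{kim}, whose method is the closest to ours, used ``rate in
$=$ rate out'' for a broad class of discrete-time queues. Boon et al.\
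\cite{boon} gave a multidimensional version for systems in which arrivals and
departures never coincide.

In this paper we apply that principle directly to the pair (queue content,
server content) in steady state. We compare the state at the end of a slot with
the state that would have been reached had no batch left. The comparison gives a
single equation, Lemma~\ref{balance}, which covers idle and busy states alike
and needs no separate case for an arrival that coincides with a departure.
Theorem~1 of \cite{gupta} is read off from it. The VGF and the normalizing
constant then follow from the familiar relation between the beginning and the
end of a service (see, e.g., \cite{neuts} and \cite[Section~2]{boon}). We claim
neither the formulas nor these two principles as new. The contribution is the
shorter proof, which quotes no result from queueing theory and places no
condition on the eigenvalues.

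Section~\ref{model} fixes the model. Section~\ref{analysis} contains the balance
equation and the VGF. Section~\ref{epochs} deduces the main theorem, and can be
read without Section~\ref{vgf}. Section~\ref{computing} is a supplement on the
roots method, under further assumptions stated there. All equation and lemma
numbers quoted from \cite{gupta} refer to the arXiv version.

\section{Model description, assumptions and notations}\label{model}
The model is that of \cite{gupta}. At each slot boundary $t$, at most one
customer arrives in $(t-,t)$. A departure and a start of service may follow, in
this order, in $(t,t+)$. Let $N_t$, $R_t$ and $J_t$ be the number waiting, the
number in service and the arrival phase at $t-$. Let $X_t\in\{0,1\}$ be the
number arriving at $t$, and $E_t$ the event that a batch departs at $t$.
\begin{itemize}
\item \textbf{Arrival process:} Given the history up to $t-$, with $J_t=i$, the
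pair $(X_t,J_{t+1})$ equals $(0,j)$ with probability $C_{ij}$ and $(1,j)$ with
probability $D_{ij}$, $1\le i,j\le m$. The stochastic matrix $\bC+\bD$ is
irreducible, and $\bD\ne\mathbf 0$. The arrival rate is $\lambda^*$.
\item \textbf{Service rule:} Let $1\le a\le b$. A free server who finds $q$
customers waiting takes $\min(q,b)$ of them if $q\ge a$, and none otherwise. The
possible states $(N_t,R_t)$ are thus $(n,0)$ with $0\le n<a$, and $(n,r)$ with
$n\ge0$, $a\le r\le b$.
\item \textbf{Service process:} A batch of size $r$ that starts at $t$ departs
at $t+k$ with probability $s_r(k)$, $k\ge1$, independently of the past and of
the arrival process. The mean service time $S_r$ is finite.
\item \textbf{Steady state:} As in \cite{gupta}, we assume that
$\rho=\lambda^*S_b/b<1$ and that the system is in steady state. We take it to be
stationary on $t\in\mathbb Z$.
\end{itemize}

Put $\Omega^{-1}=\Pr(E_t)$. This is positive, since without departures
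$N_t+R_t$ would tend to infinity. The row vectors $\bpi(n,r)$ at an arbitrary
epoch and $\bpi^+(n,r)$ at a departure epoch have the entries
\begin{align*}
\pi_j(n,r)&=\Pr(N_t=n,\ R_t=r,\ J_t=j),\\
\pi^+_j(n,r)&=\Pr(N_t+X_t=n,\ R_t=r,\ J_{t+1}=j\mid E_t).
\end{align*}
In particular $\bpi^+(n,0)=\mathbf 0$. We write $\bp(n,0)=\bpi(n,0)$ and
$\bphi^+(n)=\sum_{r=a}^b\bpi^+(n,r)$. Since $E_t$ means that one slot of service
remains at $t-$, these $\Omega$ and $\bpi^+$ are those of
\cite[(27)--(28)]{gupta}.

An arrival eventually occurs from every phase, so $\bC^k\to\mathbf0$ and
$\bI-\bC$ is invertible. The matrix
$\Db=(\bI-\bC)^{-1}\bD=\sum_{k\ge0}\bC^k\bD$ gives the phase just after the next
arrival, and $\Db\be=\be$, where $\be$ is the column of ones. The arrivals in
$k$ slots have generating matrix $(\bC+\bD x)^k$, so those during a service have
generating matrix
\[
\bA_r^*(x)=\sum_{k\ge1}s_r(k)(\bC+\bD x)^k=\sum_{n\ge0}\bA_r(n)x^n,
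\qquad |x|\le1 .
\]

\section{Analysis of the model}\label{analysis}
If no batch departs, an arrival moves the state from $(n-1,r)$ to $(n,r)$,
except that it moves $(a-1,0)$ to $(0,a)$. We therefore set
\[
\bpi(-1,a)=\bp(a-1,0),\qquad \bpi(-1,r)=\mathbf0\quad(r\ne a).
\]
A departure that leaves $q$ customers leads to $(q,0)$, $(0,q)$ or $(q-b,b)$,
according as $q<a$, $a\le q\le b$ or $q>b$. So it leads to the state $(n,r)$
exactly when $q=n+r$ and $\chi(n,r)=1$, where
\[
\chi(n,r)=\begin{cases}1,& r=0,\ \text{or } n=0,\ \text{or } r=b,\\
0,&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{balance}
For every state $(n,r)$,
\begin{equation}\label{bal}
\bpi(n,r)-\big[\bpi(n,r)\bC+\bpi(n-1,r)\bD\big]
=\Omega^{-1}\big[\chi(n,r)\bphi^+(n+r)-\bpi^+(n,r)\big].
\end{equation}
\end{lemma}
\begin{proof}
Let $Y=(N_{t+1},R_{t+1})$, and let $Z$ be the state that $(N_t,R_t)$ and $X_t$
would produce if no batch departed at $t$. Then $Y=Z$ outside $E_t$. Hence, for
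$y=(n,r)$,
\begin{multline*}
\Pr(Y=y,\,J_{t+1}=j)-\Pr(Z=y,\,J_{t+1}=j)\\
=\Pr(Y=y,\,J_{t+1}=j,\,E_t)-\Pr(Z=y,\,J_{t+1}=j,\,E_t).
\end{multline*}
Regard each term as a row vector indexed by $j$. The first is $\bpi(n,r)$, by
stationarity. The second is $\bpi(n,r)\bC+\bpi(n-1,r)\bD$, from $X_t=0$ and
$X_t=1$. The third is $\Omega^{-1}\chi(n,r)\bphi^+(n+r)$, by the choice of
$\chi$. The fourth is $\Omega^{-1}\bpi^+(n,r)$, because on $E_t$ the server is
busy and $Z=(N_t+X_t,R_t)$.
\end{proof}

For $r=0$, equation \eqref{bal} says that $\mathbf c_n=\Omega\,\bp(n,0)(\bI-\bC)$
satisfies $\mathbf c_n=\mathbf c_{n-1}\Db+\bphi^+(n)$, with
$\mathbf c_{-1}=\mathbf0$. Thus
\begin{equation}\label{idle}
\Omega\,\bp(n,0)(\bI-\bC)=\sum_{j=0}^n\bphi^+(j)\Db^{\,n-j},\qquad 0\le n<a .
\end{equation}

\subsection{Bivariate VGF at departure epoch}\label{vgf}
Let $r(n)=\min\{\max(n,a),b\}$ be the size of the next batch after a departure
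that leaves $n$ customers. For $|x|,|\xi|\le1$ put
\begin{align*}
\widetilde{\bpi}^+(x,\xi)&=\sum_{n\ge0}\sum_{r=a}^b\bpi^+(n,r)x^n\xi^r,
&\bT(x)&=\sum_{n\ge b}\bphi^+(n)x^{n-b},\\
\bB_n(x)&=\Db^{\,r(n)-n}\bA^*_{r(n)}(x)\quad(0\le n<b),
&\bM(x)&=x^b\bI-\bA_b^*(x).
\end{align*}
Let $\bsig_r(x)$ be the row vector with $j$th entry
\[
\Omega\sum_{n\ge0}x^n
\Pr(\text{a batch of size $r$ starts at $t$},\ N_{t+1}=n,\ J_{t+1}=j).
\]
A service starts either at a departure that leaves at least $a$ customers, or at
an arrival in state $(a-1,0)$. By \eqref{idle}, the latter contributes
$\Omega\,\bp(a-1,0)\bD=\sum_{n<a}\bphi^+(n)\Db^{\,a-n}$ to $\bsig_a(x)$. Hence
\begin{equation}\label{start}
\sum_{r=a}^b\xi^r\bsig_r(x)
=\sum_{n=0}^{b-1}\xi^{r(n)}\bphi^+(n)\Db^{\,r(n)-n}+\xi^b\,\bT(x).
\end{equation}
A batch in service at $t-$ started, almost surely, at $t-k$ for exactly one
$k\ge1$. Indeed, by stationarity, the probability that one service covers all of
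$(t-k,t)$ equals that for $(0,k)$, and this tends to zero because every service
ends. The next two results are obtained by summing over $k$.

\begin{lemma}\label{omega}
With $\psi=\sum_{n\ge0}\bphi^+(n)\be\,S_{r(n)}$, we have
$\Omega\big(1-\sum_{n=0}^{a-1}\bp(n,0)\be\big)=\psi$.
\end{lemma}
\begin{proof}
A batch that starts at $t-k$ is in service at $t-$ exactly when its service time
is at least $k$. So
\[
\Omega\Pr(R_t=r)=\bsig_r(1)\be\sum_{k\ge1}\sum_{l\ge k}s_r(l)=\bsig_r(1)\be\,S_r .
\]
Sum over $a\le r\le b$, and use \eqref{start} and $\Db\be=\be$.
\end{proof}

\begin{proposition}\label{propvgf}
In steady state, for $|x|,|\xi|\le1$,
\begin{multline}\label{main}
\widetilde{\bpi}^+(x,\xi)\,\bM(x)=\sum_{n=0}^{b-1}\bphi^+(n)
\Big[(\xi^b-\xi^{r(n)})\bB_n(x)\bA_b^*(x)\\
+\xi^{r(n)}x^b\,\bB_n(x)-\xi^bx^n\bA_b^*(x)\Big].
\end{multline}
\end{proposition}
\begin{proof}
A batch that starts at $t-k$ departs at $t$ exactly when its service time is
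$k$. It then leaves behind the $N_{t-k+1}$ customers it did not take, together
with the arrivals of $k$ slots. So
\[
\sum_{n\ge0}\bpi^+(n,r)x^n=\sum_{k\ge1}\bsig_r(x)\,s_r(k)(\bC+\bD x)^k
=\bsig_r(x)\bA_r^*(x),
\]
and \eqref{start} gives
\begin{equation}\label{joint}
\widetilde{\bpi}^+(x,\xi)
=\sum_{n=0}^{b-1}\xi^{r(n)}\bphi^+(n)\bB_n(x)+\xi^b\,\bT(x)\bA_b^*(x).
\end{equation}
At $\xi=1$ the left side is $\sum_{n<b}\bphi^+(n)x^n+x^b\bT(x)$. Therefore
\begin{equation}\label{tail}
\bT(x)\bM(x)=\sum_{n=0}^{b-1}\bphi^+(n)\big(\bB_n(x)-x^n\bI\big).
\end{equation}
Multiply \eqref{joint} on the right by $\bM(x)$, which commutes with
$\bA_b^*(x)$, and insert \eqref{tail}.
\end{proof}

Lemma~\ref{omega} is Lemma~1 of \cite{gupta}. Splitting the sum in \eqref{main}
at $n=a$ and multiplying by $\bM(x)^{-1}$ gives (34) of \cite{gupta} term by
term, at every $x$ where that inverse exists. By Lemma~\ref{roots} below, at
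most $mb$ points of the disk are excluded.

\begin{remark}
Diagonalizability is a real restriction. Take
\[
\bC=\bD=\frac14\begin{pmatrix}1&1&0\\1&0&1\\1&0&1\end{pmatrix}.
\]
Then $\bC$ has rank two and $\bC^2$ has rank one, so $\bC+\bD x$ is not
diagonalizable for any $x\neq-1$. Proposition~\ref{propvgf} applies to this case
as it stands.
\end{remark}

\section{Joint queue and server content distributions at various epochs}
\label{epochs}
\subsection{Distribution at arbitrary epoch}
The following is Theorem~1 of \cite{gupta}.

\begin{theorem}\label{thm}
For the queue of Section~\ref{model} in steady state,
\begin{align}
\bp(n,0)&=\Omega^{-1}\sum_{j=0}^n\bphi^+(j)\Db^{\,n-j}(\bI-\bC)^{-1},
\qquad 0\le n<a,\label{t1}\\
\bpi(0,a)&=\Big(\bp(a-1,0)\bD+\Omega^{-1}\big(\bphi^+(a)-\bpi^+(0,a)\big)\Big)
(\bI-\bC)^{-1},\label{t2}\\
\bpi(0,r)&=\Omega^{-1}\big(\bphi^+(r)-\bpi^+(0,r)\big)(\bI-\bC)^{-1},
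\qquad a<r\le b,\label{t3}\\
\bpi(n,r)&=\Big(\bpi(n-1,r)\bD-\Omega^{-1}\bpi^+(n,r)\Big)(\bI-\bC)^{-1},
\qquad n\ge1,\ a\le r<b,\label{t4}\\
\bpi(n,b)&=\Big(\bpi(n-1,b)\bD+\Omega^{-1}\big(\bphi^+(n+b)-\bpi^+(n,b)\big)\Big)
(\bI-\bC)^{-1},\quad n\ge1.\label{t5}
\end{align}
\end{theorem}
\begin{proof}
Equation \eqref{t1} is \eqref{idle}. The other four are \eqref{bal} solved for
$\bpi(n,r)$, with $\chi=0$ in \eqref{t4} and $\chi=1$ in \eqref{t2}, \eqref{t3}
and \eqref{t5}.
\end{proof}

By Lemma~\ref{omega} and \eqref{t1}, the constant is also determined by the
departure epoch distribution:
\[
\Omega=\psi+\sum_{n=0}^{a-1}\sum_{j=0}^n\bphi^+(j)\Db^{\,n-j}(\bI-\bC)^{-1}\be .
\]

\begin{remark}
The proof of Theorem~\ref{thm} does not use the distributions $s_r$. With
$\Omega^{-1}=\Pr(E_t)$, the theorem therefore remains true when service times
depend on one another or on the queue length. It suffices that the system is
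stationary, that each service lasts at least one slot, and that the arrival
process and the service rule are as in Section~\ref{model}.
\end{remark}

\subsection{Distributions at pre-arrival and outside observer's epochs}
The probability that $(N_t,R_t)=(n,r)$, $X_t=1$ and $J_{t+1}=j$ is the $j$th
entry of $\bpi(n,r)\bD$. Dividing by $\Pr(X_t=1)=\lambda^*$ gives the
pre-arrival vector $\bpi(n,r)\bD/\lambda^*$, for idle and busy states alike. An
outside observer looks between $t+$ and $(t+1)-$, when the state does not
change, and so sees the distribution $\bpi(n,r)$.

\section{Computing process}\label{computing}
To use \eqref{main} one needs the $mb$ entries of
$\bphi^+(0),\dots,\bphi^+(b-1)$. In \cite{gupta} they are computed from the
roots of $\det\bM(x)=0$ in $|x|\le1$, taken to be $mb$ distinct numbers. We
justify a form of this step in the same setting, and do not treat repeated roots
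in the disk. The independence of such root equations was studied in general by
Gail et al.\ \cite{gail95}, and the use of bounded solutions and the shift below
is in the spirit of \cite{gail97}.

\subsection{Determination of unknown probability vectors}
The number left behind and the phase at successive departures form a Markov
chain, the \emph{departure chain}. The $m\times m$ blocks of its transition
matrix $\bP$ satisfy
\[
\sum_{l\ge0}\bP(n,l)x^l=\begin{cases}\bB_n(x),&n<b,\\
x^{n-b}\bA_b^*(x),&n\ge b.\end{cases}
\]
Let $F$ be the set of its $mb$ states with $n<b$. The chain reaches $F$ almost
surely from every state. Indeed, outside $F$ only full batches are served, and
by the strong law of large numbers $k$ consecutive full services change the
queue by $k(\lambda^*S_b-b)+o(k)$, which tends to $-\infty$.

\begin{lemma}\label{roots}
Let $\rho<1$. Let $x_1,\dots,x_k$ be distinct points of $|x|\le1$, and let
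$\bM(x_i)\bu_i=\mathbf0$ with $\bu_i\ne\mathbf0$. Then the columns
$\widehat\bg_i=(x_i^n\bu_i)_{0\le n<b}\in\mathbb C^{mb}$ are linearly
independent. In particular $k\le mb$.
\end{lemma}
\begin{proof}
The bounded sequence $\bg_i(n)=x_i^n\bu_i$, $n\ge0$, satisfies
$(\bP\bg_i)(n)=\bg_i(n)$ for $n\ge b$. Optional stopping gives
$\bg_i=\bH\widehat\bg_i$, where the row of $\bH$ indexed by a state is the
distribution of the first state visited in $F$ from it, time zero included. The
$\bg_i$ are eigenvectors of the shift $\bg(n)\mapsto\bg(n+1)$ with distinct
eigenvalues. So they are independent, and hence so are the $\widehat\bg_i$.
\end{proof}

\begin{proposition}\label{unknown}
Suppose that $\rho<1$, that $\det\bM(x)$ has $mb$ distinct zeros $x_i$ in
$|x|\le1$, and that some state of the departure chain is accessible from all
others. Choose $\bu_i\neq\mathbf0$ with $\bM(x_i)\bu_i=\mathbf0$. Then
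$\bff(n)=\bphi^+(n)$, $0\le n<b$, is the only solution of
\begin{gather}
\sum_{n=0}^{b-1}\bff(n)\big(\bB_n(x_i)-x_i^n\bI\big)\bu_i=0,
\qquad 1\le i\le mb,\label{rooteq}\\
\sum_{n=0}^{b-1}\bff(n)\be+\lim_{x\uparrow1}\sum_{n=0}^{b-1}
\bff(n)\big(\bB_n(x)-x^n\bI\big)\bM(x)^{-1}\be=1.\label{norm}
\end{gather}
\end{proposition}
\begin{proof}
By \eqref{tail}, the vectors $\bphi^+(n)$ satisfy both equations. Let
$\widehat\bP$ consist of the rows of $\bP\bH$ indexed by $F$. It is the
transition matrix of the chain watched only on $F$. For $n<b$,
\[
\big(\bB_n(x_i)-x_i^n\bI\big)\bu_i=(\bP\bg_i-\bg_i)(n)
=\big((\widehat\bP-\bI)\widehat\bg_i\big)(n).
\]
The $\widehat\bg_i$ form a basis by Lemma~\ref{roots}, so \eqref{rooteq} is
equivalent to $\bff\widehat\bP=\bff$. The state accessible from all others leads
to $F$, so the finite stochastic matrix $\widehat\bP$ has a single closed class.
The solutions of \eqref{rooteq} therefore form a line, and \eqref{norm} selects
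one point of it.
\end{proof}

\begin{remark}
The accessibility assumption, which is not stated in \cite{gupta}, cannot be
omitted here. Take $a=b=2$, services of one slot, $\bC=\frac12\bI$ and
$\bD=\frac12\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The four
roots $\pm1,\pm\frac12$ are distinct, but the parity of $N_t+J_t$ never changes,
so the steady state is not unique. Theorem~\ref{thm} and
Proposition~\ref{propvgf} hold for every steady state.
\end{remark}

\subsection{Extraction of probability vectors}
The last step is the same as in \cite{gupta}. For $a\le r<b$, the coefficient of
$x^n\xi^r$ in \eqref{joint} is
\[
\bpi^+(n,r)=\sum_{l:\ r(l)=r}\bphi^+(l)\Db^{\,r-l}\bA_r(n).
\]
Suppose now that all the $\bA_r^*(x)$ are rational, as they are for phase-type
or bounded service times. By \eqref{joint}, \eqref{tail} and Lemma~\ref{roots},
the function $\sum_n\pi_j^+(n,b)x^n$ is then rational. Its poles $\alpha_k$ are
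among the zeros of $\det\bM(x)$ and the poles of the $\bA_r^*(x)$, and
$|\alpha_k|>1$ because the function is bounded in the unit disk. If its partial
fraction expansion is
$\sum_n\tau_nx^n+\sum_{k,l}\gamma_{k,l}(1-x/\alpha_k)^{-l}$, both sums being
finite, then
\[
\pi_j^+(n,b)=\tau_n+\sum_{k,l}\gamma_{k,l}\binom{n+l-1}{l-1}\alpha_k^{-n},
\qquad n\ge0 .
\]

\section{Conclusion}
In steady state, the relation between arbitrary and departure epochs in the
D-$MAP/G_n^{(a,b)}/1$ queue is the balance of a single slot. The service time
distributions enter only when a batch is traced back to its start, and that step
yields both the normalizing constant and the bivariate VGF. Neither the
equations for the remaining service time nor the spectral decomposition of
$\bC+\bD x$ is needed for these results.

\end{document}
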